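# Optimal Spectral Convergence Rate of the Truncated Graph Laplacian on Grid Data in a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the truncated symmetrized graph Laplacian of Peoples and Harlim can approximate Dirichlet eigenvalues when the data are the $n$ points of a cubic grid inside a domain of $\mathbb R^d$. The Gaussian bandwidth $\epsilon$ is small and at least $n^{-2/d}$ times an arbitrarily small fixed power of $n$. For the unit ball in dimension $d\ge3$, we prove that the largest error among a fixed, sufficiently large number of leading eigenvalues, minimized over all truncation widths, has exact order $\epsilon+n^{-1-1/d}\epsilon^{-d/2}$. The best rate in this range is therefore $n^{-2(d+1)/(d(d+2))}$. It is attained by truncating at a universal multiple of $\sqrt\epsilon$. The obstruction comes from boundary points with rational normals, which split multiple eigenvalues. We also obtain the rate $n^{-2/(d+1)}$ on every smooth convex domain of positive curvature, $d\ge2$.

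## 1 Introduction

A graph Laplacian approximates the Laplace–Beltrami operator using only pairwise distances between data points. On closed manifolds, spectral convergence rates are known for deterministic nets [4] and for random samples [5]. García Trillos, Li and Venkatraman [7] obtain $n^{-2/(d+4)}$ up to logarithms, together with a minimax lower bound for eigenpairs. For Neumann boundary conditions, see [17].

Dirichlet conditions are imposed by deleting the rows and columns of points within distance $\delta$ of the boundary, an idea from [20]. Peoples and Harlim [18] analyze this *truncated graph Laplacian* (TGL) for a symmetrized Gaussian kernel. For random samples and $\delta=\epsilon^\gamma$ with $\gamma\uparrow1/2$, they report the rate $(\log n/n)^{1/(2d+6)}$. Their experiments with well-sampled data, that is, data on a grid, converge much faster, at about $n^{-1/2}$ on a surface. This raises the question of how fast the TGL can converge once sampling noise is absent.

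The Dirichlet estimates we know of for graph Laplacians are at best of first order in the length $h=\sqrt{2\epsilon}$ [2, 6, 18]. For nets of spacing $a$ on manifolds with cylindrical boundary, Bhattacharya [2] proves comparisons with relative error $\mathcal O(h+a/h)$, which is at best $n^{-1/(2d)}$. We know of no matching lower bounds.

We answer the question for cubic grids in the unit ball of $\mathbb R^d$, $d\ge3$. Suppose that $h$ is small and $h\ge a^{1-\kappa}$ for a fixed $\kappa>0$. For every large fixed $M$, Theorems 3.1 and 4.1 give
$$
\inf_{\delta\ge0}\ \max_{i\le M}|\tilde\lambda_i-\lambda_i|\ \asymp\ \epsilon+\frac1{n^{1+1/d}\,\epsilon^{d/2}}. \tag{1.1}
$$
Balancing the two terms gives $n^{-2(d+1)/(d(d+2))}$, which is $n^{-8/15}$ when $d=3$. The lower bound holds for every sufficiently fine grid, even if $\epsilon$ and $\delta$ are chosen with knowledge of the true spectrum.

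The second term in (1.1) is not the error in counting lattice points, which is polynomially smaller than (1.1). It is quadratic in the *local* quadrature error, and it concentrates where the normal has a rational direction. On general convex domains of positive curvature we obtain the upper bound $n^{-2/(d+1)}$. In the disc the counting error does matter: at the balanced parameters, finding the rate for the first eigenvalue is equivalent to the Gauss circle problem (Proposition 4.1).

Several ideas come from earlier work. Shifting a boundary to cancel a first-order bias is due to Siegmund [19]; see also [3, 9]. Measuring residuals in a dual energy norm is used for graph Laplacians in [7]. The dependence of boundary layers on the normal direction is familiar for lattice walks [15] and in homogenization [8]. No theorem of [18] is used.

Section 2 introduces the estimators and the auxiliary lemmas, whose longer proofs are in Appendices A–C. Sections 3 and 4 contain the upper and lower bounds, and Section 5 is a summary.

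## 2 Discrete and Continuous Estimators

### 2.1 The Matrix and the Integral Operator

Let $\mathcal M\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with smooth boundary of positive Gaussian curvature. Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $\Delta=-\operatorname{div}\nabla$. Let $b$ be the signed distance to $\partial\mathcal M$, positive inside, and put $\mathcal M_r=\{b>r\}$. In a fixed thin two-sided collar of $\partial\mathcal M$, let $x_\partial$ be the boundary point nearest to $x$.

The data are $X=a\mathbb Z^d\cap\mathcal M$, so $n=|X|\asymp a^{-d}$. Put $k_\epsilon(x,y)=e^{-|x-y|^2/(4\epsilon)}$ and $\deg(x)=\sum_{y\in X}k_\epsilon(x,y)$. The TGL acts on functions on $X\cap\mathcal M_\delta$ by
$$
\tilde Lf(x)=\frac1\epsilon\Big(f(x)-\sum_{y\in X\cap\mathcal M_\delta}k_\epsilon(x,y)\Big(\frac1{2\deg(x)}+\frac1{2\deg(y)}\Big)f(y)\Big).
$$
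This is the matrix of [18], with the kernel scaled so that the limit is $\Delta$. Its eigenvalues are $\tilde\lambda_1\le\tilde\lambda_2\le\cdots$. We write
$$
h=\sqrt{2\epsilon},\qquad \tau=\delta/h,\qquad t=b/h,\qquad N=h/a,\qquad q=hN^{-d-1}\asymp n^{-1-1/d}\epsilon^{-d/2}.
$$
Throughout, $\kappa\in(0,1)$ is fixed, $h_0$ is small, and
$$
a^{1-\kappa}\le h\le h_0. \tag{2.1}
$$
In particular $N\ge h^{-\kappa}$ and $q\le a=o(h)$.

The symbol $o$ refers to $h\to0$, uniformly under (2.1). *Constants written $C$ or $c$ do not depend on the eigenspace under study*, while $h_0$ and the symbols $\mathcal O,o$ may. Terms that are $\mathcal O(h^j)$ for every $j$, with rapid decay at infinity, are called negligible and are omitted.

Let $G_v$ be convolution with the Gaussian density of covariance $vh^2I$. Put $G=G_{1/2}$ and $K=G_1=G^2$, with kernel $K(x,y)$. Write $1_\delta=1_{\mathcal M_\delta}$ and define
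$$
m=a^d\sum_{x\in a\mathbb Z^d}\delta_x,\qquad \mu=1_\delta m,\qquad \nu_r=1_{\mathcal M_r}(m-dx),
$$
$$
w=1/K1_{\mathcal M},\qquad \xi=K\nu_0,\qquad \tilde w=w/(1+w\xi).
$$
Then $\tilde L=(I-\tilde K)/\epsilon$, where $\tilde K$ and its continuous counterpart are
$$
\tilde Kf=\tfrac12\big[\tilde wK(f\mu)+K(\tilde wf\mu)\big],\qquad \hat Kf=\tfrac12\big[wK(f1_\delta)+K(wf1_\delta)\big].
$$
Unmarked inner products and norms are those of $L^2(\mu)$.

### 2.2 The Boundary Layer

Let $g_v$ be the centered normal density on $\mathbb R$ with variance $v$. Let $g=g_1$, let $\Phi$ be its distribution function, and put $w_0=1/\Phi$. The model for $\hat K$ near the boundary is
$$
T_\tau f(t)=\tfrac12\int_\tau^\infty g(t-y)\big(w_0(t)+w_0(y)\big)f(y)\,dy .
$$

**Lemma 2.1.** *There are $c_0\in(0,\frac12)$, a compact interval $\mathcal I\subset(0.58,\infty)$ and a continuous, strictly increasing function $s=s(\tau)<\tau$ on $\mathcal I$ that vanishes at an interior point $\tau_*$, with the following property. For $\tau\in\mathcal I$ there are smooth functions $\psi,\varphi$ on $[-1,\infty)$ with*
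$$
\psi=T_\tau\psi,\qquad \varphi=T_\tau\varphi+e^{-c_0t},
$$
*and $\psi\ge ct$, $\varphi\ge0$ on $[\tau,\infty)$. The functions $\psi-(t-s)$ and $\varphi-\varphi(\infty)$ and all their derivatives are $\mathcal O(e^{-c_0t})$, uniformly in $\tau$.*

The proof is in Appendix A. The constant $\tau_*$ depends on neither $\mathcal M$ nor $d$. We also need the profiles
$$
P_0=g*(\psi1_{(\tau,\infty)}),\qquad \chi=g*(w_0^2\psi P_01_{(\tau,\infty)}).
$$

In all lemmas below, *either $\tau=\tau_*$, or $\mathcal M$ is the unit ball and $\tau\in\mathcal I$*. In both cases $\mathcal M_{sh}$ is a dilate of $\mathcal M$. Fix a Dirichlet eigenspace $\mathcal V$ of $\mathcal M_{sh}$, with eigenvalue $\lambda$ and index set $J$. Let $u\in\mathcal V$ have unit norm, and extend it to $C_c^\infty(\mathbb R^d)$ with uniform bounds. Let $\phi$ be its inward normal derivative, extended constantly along normals and multiplied by a fixed cutoff $0\le\zeta_0(b)\le1$ supported in the collar and equal to $1$ near $b=0$. Define
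$$
U=u+h\phi\,\big(\psi(t)-t+s\big),\qquad Z=\varphi(\infty)+\zeta_0(b)\big(\varphi(t)-\varphi(\infty)\big),\qquad P=K(U1_\delta).
$$

Call a function $F$ on $\{t\ge-1\}$ *tame* if, for some $A$, $h^{|\alpha|}\partial^\alpha F=\mathcal O((1+|t|)^A)$ for every $\alpha$. Products of tame functions are tame, and so are $w$, $Z$, $U/h$, $P/h$ and $\hat KU/h$.

**Lemma 2.2.** *On $\mathcal M_\delta$ we have $U=h\phi\psi(t)+\mathcal O(h^2t^2)$, $w=w_0(t)+\mathcal O(he^{-2t})$, $P=h\phi P_0(t)+\mathcal O(h^2e^{t/2})$, and*
$$
\hat KU=e^{-\epsilon\lambda}U+\mathcal O(h^2e^{-c_0t}+h^6),\qquad \hat KZ=Z-e^{-c_0t}+\mathcal O(he^{-c_0t}).
$$

*Proof.* The first formula is Taylor's theorem. Let $f$ be piecewise $C^1$ on $\mathbb R$, with finitely many jumps and $|f|+|f'|=\mathcal O(e^{-\alpha t})$ for some $|\alpha|\le2$. For uniformly smooth $\phi$ we have, in the collar,
$$
K[\phi f(t)]=\phi\,(g*f)(t)+\mathcal O(he^{-\alpha t}). \tag{2.2}
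$$
Indeed, $t(x+hz)=t(x)+z\cdot\nabla b(x)+\mathcal O(h|z|^2)$ and $|t(x+hz)-t(x)|\le|z|$. The set of $z$ for which the linearization crosses a jump has Gaussian measure $\mathcal O(he^{-2|t|})$.

This gives the formulas for $w$ and $P$. Applying it to each term of
$$
\hat KU-Ku=K(U1_\delta-u)+\tfrac12(w-1)P+\tfrac12K\big((w-1)U1_\delta\big)
$$
gives $h\phi(T_\tau\psi-t+s)=U-u$, with error $\mathcal O(h^2e^{-c_0t})$. Outside the collar these terms are negligible. Taylor's theorem gives $Ku=e^{-\epsilon\lambda}u+\mathcal O(h^6)$ on $\mathcal M_{sh}\supset\mathcal M_\delta$, which proves the claim for $U$. The proof for $Z$ is the same, with $\varphi(\infty)$ in place of $u$. ∎

### 2.3 Quadrature Errors

Let $r\in\{0,\delta\}$ and $v\in\{\frac12,1\}$. Fix $\zeta\in C_c^\infty(-1,\infty)$ equal to $1$ near $[0,\max\mathcal I]$.

**Lemma 2.3.** *Let $F$ be tame, and suppose that $F=\phi f(t)+\mathcal O(h)$ on $\mathcal M_r\cap\operatorname{supp}\zeta(t)$ for some uniformly smooth $\phi$ and $f$. Then*
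$$
\nu_r(F)=\nu_r\big(\phi\,(\zeta f)(t)\big)+o(h^2),\qquad G_v(F\nu_r)=\phi\,G_v\big((\zeta f)(t)\nu_r\big)+\mathcal O(he^{-2|t|}).
$$

*Proof.* The function $(1-\zeta(t))F1_{\mathcal M_r}$ is smooth at scale $h$. Since $N\ge h^{-\kappa}$, Poisson summation shows that its contributions are negligible. The second formula follows because $|\nu_r|$ gives mass $\mathcal O(h^d)$ to balls of radius $h$.

The remainder $F_1=\zeta(t)(F-\phi f(t))$ is tame and $\mathcal O(h)$ on $\mathcal M_r$. Interpolation with high derivatives gives $h|\nabla F_1|=\mathcal O(h^{1-\kappa/2})$ there. Comparing the sum and the integral on each grid cell gives $\nu_r(F_1)=\mathcal O(ah^{1-\kappa/2})=o(h^2)$. ∎

For $L\ge0$ and $\omega\in S^{d-1}$ define, with $k$ ranging over $\mathbb Z^d$,
$$
\eta_L(\omega)=(1+L)^dh^{3/4}+\sum_{L<|k|\le1/h}\frac{(1+N|k\wedge\omega|)^{-2d}}{N|k|},
$$
$$
S_{r,v}(\omega)=\sum_{0<|k|\le L}\frac{k\cdot\omega}{2\pi iN|k|^2}\exp\Big(\frac{2\pi i(1-r)\,k\cdot\omega}{a}-2\pi^2vN^2|k\wedge\omega|^2\Big).
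$$
The sum $S_{r,v}$ is real, and $|S_{r,v}|\le C\eta_0$ when $L\le1/h$. In the collar, let $\bar\eta(x)$ be the smaller of $1/N$ and the minimum of $\eta_0$ over the outer normals at boundary points within distance $h$ of $x_\partial$. Put $\bar\eta=0$ elsewhere.

**Lemma 2.4.** *Let $f\in C_c^\infty(\mathbb R)$ and $\Xi=G_v(f(t)\nu_r)$.*

1. *For fixed $L$, $h\int_{S^{d-1}}\eta_L^2\le(\gamma_L+o(1))q+C(L)h^{5/2}$, where $\gamma_L\to0$ as $L\to\infty$.*
2. *$|\Xi|+h|\nabla\Xi|\le C(f)\,e^{-2|t|}\bar\eta$.*
3. *$\int e^{-|t|}\bar\eta^2(dx+dm)\le C(q+h^{5/2})$. If $|F|+h|\nabla F|\le e^{-t}\bar\eta^2$ on $\mathcal M_\delta$, then $|\nu_\delta(F)|\le C(q+h^{5/2})/N$.*
4. *On the unit ball, for $x=(1-ht)\omega$ in the collar,*
$$
\Xi(x)=f(r/h)\,g_v(t-r/h)\,S_{r,v}(\omega)+\mathcal O\big(e^{-2|t|}(\eta_L+\eta_0/N)(\omega)\big),
$$
*with an implied constant independent of $L$.*

**Lemma 2.5.** *For $f\in C_c^\infty(\mathbb R)$ we have $\nu_r(\phi^2f(t))=\mathcal O(a^{2d/(d+1)})$. On the unit ball with $d\ge3$, this quantity is $o(h^2+q)$.*

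These two lemmas are proved in Appendices B and C.

## 3 Spectral Convergence Results for the Critical Truncation

**Theorem 3.1.** *Let $\mathcal M$ be as in Section 2.1, assume (2.1), and let $\delta=\tau_*\sqrt{2\epsilon}$. For each fixed $i$,*
$$
|\tilde\lambda_i-\lambda_i|=\mathcal O\Big(\epsilon+\frac1{n^{1+1/d}\epsilon^{d/2}}+n^{-\frac2{d+1}}\Big).
$$
*For the unit ball with $d\ge3$, the last term can be omitted.*

To prepare the proof, put $\sigma=1-\epsilon\lambda$ and $\rho=(\tilde L-\lambda)U$. We have the identity
$$
2(\tilde K-\hat K)f=(\tilde w-w)K(f\mu)+K\big((\tilde w-w)f\mu\big)+wK(f\nu_\delta)+K(wf\nu_\delta).
$$
Lemmas 2.3 and 2.4 give $|\tilde w-w|\le C|\xi|\le Ce^{-2t}\bar\eta$. Hence, on $\mathcal M_\delta$,
$$
|(\tilde K-\hat K)U|\le Ch|\phi|\Upsilon+\mathcal O(h^2e^{-t}),\qquad (\tilde K-\hat K)Z=o(e^{-t}), \tag{3.1}
$$
where $\Upsilon=e^{-t}\bar\eta+K(e^{-t}\bar\eta\,\mu)\le Ce^{-t}/N$. With Lemma 2.2, this gives
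$$
\epsilon\rho=o(h)e^{-c_0t}+\mathcal O(h^4). \tag{3.2}
$$

All quadratic errors will be controlled by the measure
$$
\varpi=e^t\Upsilon^2\mu+e^{-|t|}\bar\eta^2dx,
$$
which does not depend on $u$. By Cauchy–Schwarz, $K(e^{-t}\bar\eta\mu)^2\le CK(e^{-2t}\bar\eta^2\mu)$. Since $K(e^t\mu)\le Ce^t$, Lemma 2.4(3) yields
$$
\varpi(1)\le C(q+h^{5/2})=o(h). \tag{3.3}
$$

The rows of $\tilde K$ can sum to more than one, so positivity of $\tilde L$ requires proof.

**Lemma 3.1.** *Let $W=h^2+e^{-3c_0t/2}$. Then $\epsilon\langle\tilde Lf,f\rangle\ge c\int Wf^2d\mu$ for all $f$. Moreover, $\tilde\lambda_j\to\lambda_j$ for each $j$ as $h\to0$, and*
$$
\|\tilde L^{-1/2}\rho\|^2\le C\varpi(\phi^2)+\mathcal O(h^3). \tag{3.4}
$$

*Proof.* Build $U$ from the positive first eigenfunction, and put $V_0=U+hZ$. Hopf's lemma and $\psi\ge ct$ give $V_0\asymp U\asymp b$ on $\mathcal M_\delta$. By Lemma 2.2 and (3.1),
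$$
(I-\tilde K)V_0=\epsilon\lambda U+(1+o(1))he^{-c_0t}+\mathcal O(h^4)\ge cWV_0 .
$$
As $\tilde K$ is symmetric with nonnegative entries, $\langle\tilde Kf,f\rangle\le\int f^2(\tilde KV_0/V_0)\,d\mu$. This proves the first claim. It implies $\|\tilde L^{-1/2}\rho\|^2\le C\epsilon\int\rho^2W^{-1}d\mu$ for any $u$. Inserting Lemma 2.2 and (3.1) gives (3.4).

For $f\in C_c^\infty(\mathcal M)$, Poisson summation gives $\tilde Lf=\Delta f+o(1)$ uniformly. Thus $\limsup\tilde\lambda_j\le\lambda_j$ by the min-max principle.

Conversely, let $f$ be a unit eigenvector with bounded eigenvalue, extended by zero to $a\mathbb Z^d$. Then $\int Wf^2d\mu=\mathcal O(h^2)$. Since $|\tilde w-1|\le CW$ and $K(W\mu)\le CW$, replacing $\tilde w$ by $1$ changes $\langle\tilde Kf,f\rangle$ by $\mathcal O(h^2)$. Therefore
$$
\iint K(x,y)\big(f(x)-f(y)\big)^2dm\,dm=\mathcal O(h^2).
$$
Extend $f$ constantly over grid cells and mollify at scale $h$. The result is bounded in $H^1(\mathbb R^d)$ and is within $\mathcal O(h)$ of the extension in $L^2$. A subsequence thus converges in $L^2$ to an $H^1$ function supported in $\overline{\mathcal M}$, that is, to an element of $H_0^1(\mathcal M)$. Testing against $C_c^\infty(\mathcal M)$ shows that it is an eigenfunction for the limiting eigenvalue. Orthonormality passes to the limit, so $\liminf\tilde\lambda_j\ge\lambda_j$. ∎

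Let $v_j$ be orthonormal eigenvectors of $\tilde L$. Define a quadratic form on $\mathcal V$ by
$$
\mathcal F(u)=\sum_{j\in J}(\tilde\lambda_j-\lambda)\langle U,v_j\rangle^2 .
$$

**Lemma 3.2.** *The numbers $\tilde\lambda_j-\lambda$, $j\in J$, are $o(h)$ and equal the eigenvalues of $\mathcal F$ up to $o(h^2)$. For fixed $j\notin J$ we have $\langle U,v_j\rangle=o(h)$. Finally,*
$$
|\mathcal F(u)-\langle\rho,U\rangle|\le C\varpi(\phi^2)+o(h^2). \tag{3.5}
$$

*Proof.* Lemma 2.3 and the definition of $U$ give $\|U\|^2=1+\mathcal O(h^3)$. Let $\Pi$ project onto the span of the $v_j$, $j\in J$. We have $(\tilde\lambda_j-\lambda)\langle U,v_j\rangle=\langle\rho,v_j\rangle$. By Lemma 3.1 and (3.3),
$$
\|\tilde L^{1/2}(I-\Pi)U\|^2=\mathcal O\big(\|\tilde L^{-1/2}\rho\|^2\big)=o(h).
$$
So $u\mapsto\Pi U$ is a bijection onto the range of $\Pi$, and it distorts norms by a factor $1+o(h)$.

The same holds for every eigenspace. Hence each fixed $v_j$ equals $U'-(I-\Pi')U'$, where $U'$ is built from an eigenfunction of bounded norm and $\Pi'$ is its projection. By (3.2), $\langle\rho,U'\rangle=o(h)$. By Cauchy–Schwarz with $\tilde L^{\mp1/2}$, also $\langle\rho,(I-\Pi')U'\rangle=o(h)$. Thus $\langle\rho,v_j\rangle=o(h)$, which proves the second claim.

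Next,
$$
\langle\rho,U\rangle-\mathcal F(u)=\sum_{j\notin J}\frac{\langle\rho,v_j\rangle^2}{\tilde\lambda_j-\lambda}.
$$
The boundedly many terms with $\tilde\lambda_j<2\lambda$ contribute $o(h^2)$. The others sum to a number in $[0,2\|\tilde L^{-1/2}\rho\|^2]$. This proves (3.5), and shows that $\mathcal F=o(h)$. The first claim follows from the distortion bound and the min-max principle. ∎

We now expand the energy of a corrected trial function. The correction is chosen to make the sign of the quadratic terms visible in Section 4. Put
$$
\theta=\tfrac12w\xi,\qquad V=(1+\theta)U,\qquad \beta(u)=\frac1\epsilon\int_{\mathcal M_\delta}U(\sigma U-\hat KU)\,dx,
$$
$$
\ell(u)=2\nu_0\big(\phi^2(\zeta\chi)(t)\big)-2\nu_\delta\big(\phi^2(\zeta\psi^2)(t)\big).
$$
Lemma 2.2 gives $\beta(u)=\mathcal O(h^2)$. With subscripts denoting evaluation, define
$$
\begin{aligned}
Q_1&=\int G(wU\nu_\delta)\,G(U\nu_\delta)\,dx,\qquad Q_2=\int G\nu_0\;G(w^2UP\nu_\delta)\,dx,\\
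Q_3&=\int\theta U\big[wK(U\nu_\delta)-K(wU\nu_\delta)\big]d\mu,\\
Q_4&=\sigma\int\theta^2U^2d\mu-\iint K(x,y)\,w_x(2\theta_x^2-\theta_x\theta_y)U_xU_y\,d\mu\,d\mu .
\end{aligned}
$$

**Lemma 3.3.** *We have*
$$
\langle(\tilde L-\lambda)V,V\rangle=\beta(u)+\ell(u)+\epsilon^{-1}(-Q_1+Q_2+Q_3+Q_4)+o(h^2+q), \tag{3.6}
$$
$$
|\mathcal F(u)-\beta(u)-\ell(u)|\le C\varpi(\phi^2)+o(h^2+q). \tag{3.7}
$$

*Proof.* The left side of (3.6), multiplied by $\epsilon$, is
$$
\sigma\int V^2d\mu-\iint K(x,y)\,\tilde w_xV_xV_y\,d\mu\,d\mu.
$$
Since $\tilde w=w/(1+2\theta)$,
$$
\tilde w_x(1+\theta_x)(1+\theta_y)=w_x\big(1+\theta_y-\theta_x+2\theta_x^2-\theta_x\theta_y\big)+\mathcal O(|\theta_x|^3+|\theta_y|^3).
$$
The cubic remainder contributes $\mathcal O(h^2\varpi(1)/N)$, and the terms of degree two in $\theta$ give $Q_4$.

Write $\mu=1_\delta\,dx+\nu_\delta$. The terms of degree zero give
$$
\epsilon\beta(u)+\nu_\delta(\sigma U^2-2U\hat KU)-Q_1 .
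$$
The terms of degree one give $\int\theta U[2\sigma U+wK(U\mu)-K(wU\mu)]\,d\mu$. Using $K(wU1_\delta)=2\hat KU-wP$ and Lemma 2.2, this equals
$$
\int w^2\xi UP\,d\mu+Q_3+\mathcal O(h^4/N)=\nu_0\big(K(w^2UP1_\delta)\big)+Q_2+Q_3+o(h^4).
$$
For bounded $t$, Lemma 2.2 and (2.2) give
$$
\sigma U^2-2U\hat KU=-h^2\phi^2\psi^2+\mathcal O(h^3)\ \text{ on }\mathcal M_\delta,\qquad K(w^2UP1_\delta)=h^2\phi^2\chi+\mathcal O(h^3).
$$
By Lemma 2.3, the two linear terms sum to $\epsilon\ell(u)+o(h^4)$. This proves (3.6).

Applying Lemmas 2.2, 2.3 and 2.4(2) to each factor gives
$$
|Q_j|+\|\theta U\|^2\le Ch^2\varpi(\phi^2)+o(h^4),\qquad j=1,\dots,4.
$$
Also,
$$
\langle(\tilde L-\lambda)V,V\rangle-\langle\rho,U\rangle=2\langle\rho,\theta U\rangle+\langle(\tilde L-\lambda)\theta U,\theta U\rangle .
$$
By (3.4) and $\|\tilde L\|\le Ch^{-2}$, the modulus of the right side is at most $C\varpi(\phi^2)+o(h^2)$. Now (3.5) gives (3.7). ∎

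*Proof of Theorem 3.1.* Here $s=0$, so we may take $\lambda=\lambda_i$. Lemma 3.2, (3.3) and (3.7) give $|\tilde\lambda_i-\lambda_i|\le\sup_u|\ell(u)|+\mathcal O(h^2+q)$. Apply Lemma 2.5. ∎

## 4 Lower Bounds for Every Truncation

In this section $\mathcal M$ is the unit ball centered at the origin. Put $\mathrm{Err}_M=\max_{i\le M}|\tilde\lambda_i-\lambda_i|$, with $\mathrm{Err}_M=\infty$ if fewer than $M$ points are retained.

**Theorem 4.1.** *Let $d\ge3$ and $\kappa\in(0,1)$. There are $M_0\in\mathbb N$ and $c_*,h_0>0$ such that, for all $a,\epsilon$ satisfying (2.1), all $\delta\ge0$ and all $M\ge M_0$,*
$$
\mathrm{Err}_M\ge c_*\Big(\epsilon+\frac1{n^{1+1/d}\epsilon^{d/2}}\Big).
$$

To leading order, a change of $\delta$ rescales the whole spectrum. We therefore use two quantities that rescaling cannot repair: the ratio of two eigenvalues, and the splitting of a multiple eigenvalue.

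Let $r_0=1-sh$. The space $\mathcal V$ is an orthogonal sum of irreducible spaces $\mathcal V_0=\{f(|x|)Y(x/|x|)\}$, where $f$ is fixed and $Y$ ranges over the spherical harmonics of one degree. Let $u_1,\dots,u_D$ be an orthonormal basis of $\mathcal V_0$ or of $\mathcal V$. Rellich's identity $r_0^d\int_{S^{d-1}}\phi_j^2=2\lambda$ and the addition theorem give, near the boundary,
$$
\frac1D\sum_j\phi_j(x)\phi_j(y)=c_1\lambda+\mathcal O(|x-y|^2),\qquad c_1=\frac{2r_0^{-d}}{|S^{d-1}|}. \tag{4.1}
$$
Together with (3.3), the same identities give
$$
\frac1D\sum_j\varpi(\phi_j^2)\le C\lambda q+o(h^2). \tag{4.2}
$$

**Lemma 4.1.** *Let $\bar\lambda$ be the mean of $\tilde\lambda_j$ over $j\in J$. There is a number $B=B(a,h,\tau)$, independent of $\mathcal V$, with*
$$
|\bar\lambda/\lambda-1-B+\epsilon\lambda/2|\le Cq+o(h^2).
$$

*Proof.* Use a basis of $\mathcal V$. By Lemma 3.2 and (4.2), it suffices to evaluate the mean of
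$$
\langle\rho_j,U_j\rangle=-\tfrac12\epsilon\lambda^2+\epsilon^{-1}\langle(e^{-\epsilon\lambda}-\tilde K)U_j,U_j\rangle+o(h^2).
$$
By Lemma 2.2 and (3.1), the region $t>\log^2h$ contributes $\mathcal O(h^6)$ to the inner product on the right.

On the boundary of $\mathcal M_{sh}$, the eigenvalue equation gives $\partial_b^2u_j=(d-1)\phi_j/r_0$. Hence $U_j=\phi_j\Psi+\mathcal O(h^3t^3)$, where
$$
\Psi=h\psi(t)+\frac{d-1}{2r_0}(b-sh)^2
$$
does not depend on the eigenfunction. By (4.1), the mean of $U_j(x)U_j(y)$ is $c_1\lambda\Psi(x)\Psi(y)+\mathcal O(h^4\log^8h)$ when $t(x)$ and $|x-y|/h$ are at most $\log^2h$. More distant $y$ are negligible.

The layer has mass $\mathcal O(h\log^2h)$, so this error contributes $o(h^4)$, as does replacing $e^{-\epsilon\lambda}$ by $1$ there. The lemma follows with $B=c_1\epsilon^{-1}\int_{t\le\log^2h}\Psi(\Psi-\tilde K\Psi)\,d\mu$. ∎

The next lemma is the main step. It says that the boundary point $e_1=(1,0,\dots,0)$ acts as an attractive point perturbation of strength $q$.

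**Lemma 4.2.** *For every unit $u\in\mathcal V$,*
$$
\min_{j\in J}\tilde\lambda_j\le\lambda+\beta(u)+\ell(u)-c\,q\,\phi(e_1)^2+o(h^2+q).
$$

*Proof.* If $q<h^{9/4}$, this follows from Lemma 3.2 and (3.7). Assume therefore that $q\ge h^{9/4}$. Then $h^{5/2}=o(q)$ and $aN^2=hN\to0$.

Let $i=\min J$. Since $\|\theta U\|=\mathcal O(h^{3/2})$, Lemma 3.2 gives $\langle V,v_j\rangle=o(h)$ for $j<i$, and $\|V\|^2=1+\mathcal O(h^{3/2})$. Expanding $V$ in eigenvectors gives
$$
\tilde\lambda_i-\lambda\le\langle(\tilde L-\lambda)V,V\rangle+o(h^2).
$$
By (3.6), it remains to bound $-Q_1+Q_2+Q_3+Q_4$ from above.

Fix $L\ge1$, and write $\approx$ for equality up to $h^2q\,(\mathcal O(\gamma_L^{1/2})+o(1))$. Put
$$
\Sigma_v(r,r')=\int_{S^{d-1}}\phi^2S_{r,v}S_{r',v}\,d\omega .
$$
We evaluate integrals in three steps. Lemmas 2.2 and 2.3 replace the coefficients by their profiles. Lemma 2.4(3) replaces $d\mu$ by $1_\delta\,dx$. Lemma 2.4(4) then separates the variables $t$ and $\omega$, with errors bounded by Cauchy–Schwarz and Lemma 2.4(1). In particular, the leading part of $\theta$ is $\frac12w_0(t)g(t)S_{0,1}(\omega)$.

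*The term $Q_4$.* Substitute $\sigma U_x=\frac12\int K(x,y)(w_x+w_y)U_y\,d\mu(y)+o(h)$ and symmetrize. This gives
$$
Q_4\approx-\iint K(x,y)U_xU_y\Big[\tfrac14(w_x+w_y)(\theta_x-\theta_y)^2+(w_x-w_y)\theta_x^2\Big]d\mu\,d\mu .
$$
We may replace $U_xU_y$ by $h^2\phi_x^2\psi(t_x)\psi(t_y)\ge0$, after which the first term in the bracket has a nonnegative integral. For the second term, integrate first in $y$. Its integral is
$$
\approx\frac{h^3}4\Sigma_1(0,0)\int_\tau^\infty\!\!\int_\tau^\infty g(t-y)\psi(t)\psi(y)\big(w_0(t)-w_0(y)\big)(w_0g)^2(t)\,dy\,dt .
$$
Both $w_0$ and $w_0g$ decrease on $(0,\infty)$, so symmetrizing in $t,y$ shows that this is nonnegative. Thus $Q_4$ is nonpositive up to the permitted error.

*The terms $Q_1,Q_2,Q_3$.* Using $g_{1/2}*g_{1/2}=g$, we find
$$
Q_1\approx h^3A_1\Sigma_{1/2}(\delta,\delta),\qquad Q_2\approx h^3A_2\Sigma_{1/2}(0,\delta),\qquad Q_3\approx-h^3A_3\Sigma_1(0,\delta),
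$$
where
$$
A_1=g(0)w_0(\tau)\psi(\tau)^2,\qquad A_2=g(\tau)w_0(\tau)^2\psi(\tau)P_0(\tau),
$$
$$
A_3=\tfrac12\psi(\tau)\int_\tau^\infty g(t-\tau)\big(w_0(\tau)-w_0(t)\big)w_0(t)g(t)\psi(t)\,dt .
$$
Monotonicity gives $0\le A_3\le A_2$. The equation $\psi=T_\tau\psi$ and $w_0\ge1$ give $\psi(\tau)\ge\frac12(1+w_0(\tau))P_0(\tau)$. Consequently
$$
\frac{A_2}{A_1}\le\frac{2e^{-\tau^2/2}}{1+\Phi(\tau)}<0.99, \tag{4.3}
$$
because $\tau>0.58$, $e^{-0.58^2/2}<0.846$ and $\Phi(0.58)>0.718$.

*The angular integrals.* Expand $S_{r,v}\overline{S_{r',v}}$ as a finite sum over pairs $(k,l)$. Nonparallel pairs are exponentially small in $N^2$.

For parallel $k\ne l$, the amplitude concentrates near $\pm k/|k|$. Write the component of $\omega$ orthogonal to $k$ as $y/N$. The term becomes $N^{-d-1}$ times an integral in $y$, with a smooth amplitude of Gaussian decay and a radial phase whose derivative has size $|y|/(aN^2)$. Since $aN^2\to0$, integration by parts on fixed annuli shows that the term is $o(N^{-d-1})$.

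For $k=l$, put $z_k=e^{-2\pi^2N^2|k\wedge\omega|^2}\le1$. We obtain
$$
Q_1-Q_2-Q_3\approx h^3\sum_{0<|k|\le L}\int\frac{\phi^2(k\cdot\omega)^2}{4\pi^2N^2|k|^4}\,z_k\Big[A_1-(A_2-A_3z_k)\cos\frac{2\pi\delta\,k\cdot\omega}a\Big]d\omega .
$$
By (4.3), the bracket is at least $A_1/100$, whatever the phase. Keeping only $k=e_1$ gives the lower bound $ch^3N^{-d-1}(\phi(e_1)^2-o(1))$, with $c$ independent of $L$. Since $h^3N^{-d-1}=2\epsilon q$, letting $h\to0$ and then $L\to\infty$ finishes the proof. ∎

*Proof of Theorem 4.1.* First let $\tau\in\mathcal I$. Apply Lemma 4.1 to the first two eigenspaces, whose eigenvalues are $\lambda_1/r_0^2$ and $\lambda_2/r_0^2$, and subtract. If $M_0$ covers both, then
$$
h^2\le C\,\mathrm{Err}_{M_0}+Cq. \tag{4.4}
$$

Next take an irreducible $\mathcal V_0\subset\mathcal V$ of dimension $D$. The form $\beta$ is rotation invariant, so it has a constant value $\beta_0$ on the unit sphere of $\mathcal V_0$. Lemma 2.5 gives $\ell=o(h^2+q)$. Averaging (3.7) over a basis of $\mathcal V_0$, and using Lemma 3.2 and (4.2), we get
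$$
\max_{j\in J}\tilde\lambda_j\ge\lambda+\beta_0-C\lambda q-o(h^2+q).
$$
By (4.1), some unit $u\in\mathcal V_0$ has $\phi(e_1)^2=\sum_j\phi_j(e_1)^2=c_1D\lambda$. Lemma 4.2 gives
$$
\min_{j\in J}\tilde\lambda_j\le\lambda+\beta_0-cD\lambda q+o(h^2+q).
$$
The constants $c$ and $C$ do not depend on the eigenspace. Since $d\ge3$, the dimension $D$ tends to infinity with the degree of the harmonics. Fix an eigenspace with $(cD-C)\lambda\ge1$, and take $M_0\ge\max J$. The true eigenvalues indexed by $J$ coincide, so
$$
q\le2\,\mathrm{Err}_{M_0}+o(h^2+q). \tag{4.5}
$$
Together, (4.4) and (4.5) give $\mathrm{Err}_{M_0}\ge c(h^2+q)$ for small $h$.

Finally, for $\tau\in\mathcal I$, Lemma 3.2 gives
$$
\tilde\lambda_1=\lambda_1+2\lambda_1s(\tau)h+o(h). \tag{4.6}
$$
The function $s$ is negative at the left endpoint of $\mathcal I$ and positive at the right one. By Cauchy interlacing, $\tilde\lambda_1$ is nondecreasing in $\delta$. Hence $\mathrm{Err}_1\ge ch\ge c(h^2+q)$ for $\tau\notin\mathcal I$. ∎

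**Remark 4.1.** Formula (4.6) and interlacing hold on the ball for every $d\ge2$. They show that the error is at least a constant times $\sqrt\epsilon$ whenever $\delta/\sqrt{2\epsilon}$ stays away from $\tau_*$. This includes $\delta=\epsilon^\gamma$ for every fixed $\gamma\ne1/2$. Under (2.1), such truncations cannot reach the rate $n^{-1/d}$.

We close by explaining why dimension two is different. Let $E(R)=\#\{z\in\mathbb Z^2:|z|<R\}-\pi R^2$.

**Proposition 4.1.** *In the unit disc, take $\epsilon=a^{3/2}$ and $\delta=\tau_*\sqrt{2\epsilon}$. For $\vartheta\in[\frac12,1]$, we have $\tilde\lambda_1-\lambda_1=\mathcal O(n^{-1+\vartheta/2})$ as $a\to0$ if and only if $E(R)=\mathcal O(R^\vartheta)$.*

*Proof.* Here $\phi^2=\lambda_1/\pi$ near the boundary, and $\tilde\lambda_1-\lambda_1=\ell(u)+\mathcal O(a^{3/2})$ by Lemmas 3.2 and 3.3. Put $R=1/a$ and $R'=R-\sqrt2\tau_*R^{1/4}$. For $f\in C_c^\infty(\mathbb R)$, partial summation gives
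$$
\nu_r(f(t))=a^2f(r/h)E(R-r/a)+a^2\int_{r/h}^\infty f'(y)E(R-Ny)\,dy. \tag{4.7}
$$
The classical bound $\int_0^xE(\sqrt y)\,dy=\mathcal O(x^{3/4})$ [16] implies $\int_0^RE=\mathcal O(R^{1/2})$. After an integration by parts, the last term of (4.7) is therefore $\mathcal O(a^{3/2})$. Thus
$$
\tilde\lambda_1-\lambda_1=\frac{2\lambda_1}{\pi R^2}\big[\chi(0)E(R)-\psi(\tau_*)^2E(R')\big]+\mathcal O(R^{-3/2}),
$$
which proves one implication.

For the converse, write $T=T_{\tau_*}$, with kernel $T(t,y)$. Let $\dot T$ be the same operator with $w_0'=-gw_0^2$ in place of $w_0$. Differentiating $\psi=T\psi$ gives
$$
\psi'-T\psi'=T(\cdot,\tau_*)\psi(\tau_*)+\dot T\psi.
$$
Multiply by $\psi$, integrate over $[\tau_*,\Lambda]$ and let $\Lambda\to\infty$. The right side tends to $\psi(\tau_*)^2-\chi(0)$. By symmetry of $T$, the left side is
$$
\int_{\tau_*}^\Lambda\!\int_\Lambda^\infty T(t,y)\big(\psi'(t)\psi(y)-\psi(t)\psi'(y)\big)dy\,dt\ \longrightarrow\ \int_0^\infty z^2g(z)\,dz=\tfrac12 .
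$$
So $\varrho=\chi(0)/\psi(\tau_*)^2$ lies in $(0,1)$.

The assumed eigenvalue bound gives $|E(R')|\le\varrho|E(R)|+\mathcal O(R^\vartheta)$. Iterate this along the increasing sequence defined by $R_{j+1}'=R_j$. For large $R_0$ we have $R_{j+1}\le\varrho^{-1/2}R_j$. Since $E(R)=\mathcal O(R)$, the iteration converges and gives $E(R_0)=\mathcal O(R_0^\vartheta)$. ∎

Hardy proved that $E(R)\ne\mathcal O(R^{1/2})$ [10], so the last assertion of Theorem 3.1 is false for $d=2$. At these parameters, the rate $n^{-3/4+o(1)}$ for $\tilde\lambda_1$ is equivalent to the conjecture $E(R)=\mathcal O(R^{1/2+o(1)})$. Huxley's exponent $131/208$ [13] gives $n^{-285/416+o(1)}$ unconditionally.

## 5 Summary

For grid data in a ball of dimension $d\ge3$, with bandwidths satisfying (2.1), we determined the exact order of the smallest error that any truncation width can achieve on sufficiently many leading eigenvalues. One universal truncation constant removes the first-order bias. Two errors remain. The kernel distorts eigenvalue ratios by $\epsilon$, and rational normals split multiple eigenvalues by $n^{-1-1/d}\epsilon^{-d/2}$. A faster method in this setting must change more than these two parameters.

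The lower bound concerns the TGL, not all estimators. We have not treated bandwidths below the range (2.1), random samples, curved manifolds or eigenvectors, and we do not claim that $n^{-2/(d+1)}$ is sharp for general convex domains.

## Appendix A: Proof of Lemma 2.1

Let $K_+f=g*(f1_{[0,\infty)})$ on $[0,\infty)$, and let $\mathsf R$ be the renewal measure of the ladder heights of the standard Gaussian random walk. We use three classical facts from fluctuation and renewal theory [1, Chapters VII–VIII], [19].

- The Green operator $\Gamma=\sum_{j\ge0}K_+^j$ is given by $\Gamma f(x)=\int_{[0,x]}\mathsf R(dy)\int_{[0,\infty)}\mathsf R(dz)\,f(x-y+z)$.
- $\mathsf R$ is a unit atom at $0$ plus a density $\sqrt2+\mathcal O(e^{-2c_0x})$, for some $c_0\in(0,\frac12)$.
- $H(x)=\mathsf R[0,x]/\sqrt2$ satisfies $K_+H=H$ and $H(x)=x+\alpha_0+\mathcal O(e^{-2c_0x})$, where $\alpha_0=0.5825\ldots$.

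The first two show that $\Gamma$ maps continuous functions of size $\mathcal O(e^{-c_0x})$ to a constant plus $\mathcal O(e^{-c_0x})$.

In the variable $x=t-\tau$, write $T_\tau=K_++B_\tau$ for $\tau\ge0$. The kernel of $B_\tau$ is positive and decreasing in $\tau$. It and its first derivatives are bounded by $Ce^{-x-y-\tau}$. Thus $\mathsf A_\tau=\Gamma B_\tau$ is a positive compact operator on $C[0,\infty]$, norm continuous in $\tau$. Its spectral radius is continuous, nonincreasing, and tends to $0$.

Where the radius is less than one, set
$$
\psi=\sum_{j\ge0}\mathsf A_\tau^jH,\qquad \varphi=\sum_{j\ge0}\mathsf A_\tau^j\,\Gamma(e^{-c_0t}),\qquad s(\tau)=\tau-\alpha_0-\sum_{j\ge1}(\mathsf A_\tau^jH)(\infty).
$$
These series converge because $\mathsf A_\tau H\in C[0,\infty]$. The identity $\psi=H+\Gamma B_\tau\psi$ and its analogue for $\varphi$ give the required equations, lower bounds and asymptotics. The function $s$ is continuous, strictly increasing, and tends to $+\infty$.

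If the radius at $\tau=0$ is less than one, then $s(0)<0$. Otherwise let $\tau_0$ be the largest point where it equals one. The Krein–Rutman theorem gives a nonzero $f=\mathsf A_{\tau_0}f$ with $0\le f\le H$, and the formula for $\Gamma$ gives $f(\infty)>0$. Then $(\mathsf A_{\tau_0}^jH)(\infty)\ge f(\infty)$ for all $j\ge1$. By Fatou's lemma, $s(\tau)\to-\infty$ as $\tau\downarrow\tau_0$.

In both cases $s$ has a zero $\tau_*$, and $\tau_*>\alpha_0>0.58$. Take $\mathcal I$ to be a small closed neighborhood of it.

Extend $\psi$ and $\varphi$ to $[-1,\infty)$ by their equations. The derivative bounds follow by differentiating the kernels in
$$
\psi-(t-s)=g*\big(\psi1_{(\tau,\infty)}-(t-s)\big)+B_\tau\psi
$$
and in the corresponding identity for $\varphi$. ∎

## Appendix B: Proof of Lemma 2.4

*Part 1.* For $|k|\le|l|$, the triangle inequality for sines of angles between lines gives $|k\wedge l|/|l|\le|k\wedge\omega|+|l\wedge\omega|$. Also $\int(1+N|l\wedge\omega|)^{-d}d\omega\le C(N|l|)^{1-d}$. So the square of the sum in $\eta_L$ has integral at most
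$$
CN^{-d-1}\sum_{L<|k|\le|l|\le1/h}|k|^{-1}|l|^{-d}\big(1+N|k\wedge l|/|l|\big)^{-d}.
$$

For parallel pairs, write $l=jp$ with $p$ primitive and $j\ge1$. Their sum is bounded by a constant times the tail $j|p|>L$ of the convergent series $\sum_{p,j}|p|^{-d-1}j^{-d}\log(2j)$. This gives $\gamma_L$.

For nonparallel pairs, fix $k$ and a dyadic $\Lambda\ge|k|$. We claim that
$$
\#\{l:|l|\le\Lambda,\ 0<|k\wedge l|\le y|k|\}\le C\Lambda(y+y^{d-1})\qquad(y>0).
$$
Suppose $|k_1|$ is the largest coordinate. Some $k_1l_j-k_jl_1$ is nonzero, say for $j=2$. With $e=\gcd(k_1,k_2)$, it takes at most $2y|k|/e$ values, and each value arises from at most $3\Lambda e/|k_1|$ pairs $(l_1,l_2)$. Each remaining coordinate has at most $1+Cy$ values. This proves the claim.

Apply it with $y=2^j\Lambda/(N|k|)$ and sum over $j\ge0$ with weights $2^{-jd}$. The range $\Lambda/2<|l|\le\Lambda$ then contributes at most $CN^{-1}|k|^{-d}$. Summing over $\Lambda$ and $k$ gives $CN^{-1}\log^2h=o(1)$. This proves part 1.

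*A local Poisson formula.* Let $p\in\partial\mathcal M_r$ have outer normal $\omega$, and let $F$ lie in a bounded set of Schwartz functions. Then
$$
h^{-d}\nu_r\Big(F\Big(\frac{\cdot-p}h\Big)\Big)=\sum_{0<|k|\le L}e^{2\pi ik\cdot p/a}\int_{z\cdot\omega<0}F(z)e^{2\pi iNk\cdot z}dz+\mathcal O(\eta_L(\omega)). \tag{B.1}
$$

To see this, put $y=h^{3/4}$. The region $|z|>h^{-1/16}$ is negligible. Elsewhere the rescaled boundary lies within $o(y)$ of the plane $z\cdot\omega=0$. We may thus replace the indicator of the domain by a smooth step $\Theta(z\cdot\omega/y)$. The error in the integrand is at most $C(1+|z|^2)^{-d}\Theta_1(z\cdot\omega/y)$, for a fixed smooth bump $\Theta_1\ge0$.

For both the smoothed integrand and this majorant, tangential derivatives and one normal derivative have bounded $L^1$ norm. Each further normal derivative costs $1/y$. Their Fourier transforms at $Nk$ are therefore bounded by
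$$
C(N|k|)^{-1}(1+N|k\wedge\omega|)^{-2d}(1+y|k|)^{-4d}.
$$
Apply Poisson summation to both. Frequencies $|k|>1/h$ contribute $\mathcal O(h)$, and those with $L<|k|\le1/h$ contribute $\mathcal O(\eta_L)$. For each $|k|\le L$, the majorant and the return to the sharp half-space each cost $\mathcal O(y)$. This proves (B.1).

*Part 2.* Choose $p\in\partial\mathcal M_r$ on the normal through any boundary point within $h$ of $x_\partial$. Then $\Xi(x)$ is the left side of (B.1) for
$$
F(z)=(2\pi v)^{-d/2}e^{-|(x-p)/h-z|^2/(2v)}f\big(t(p+hz)\big).
$$
We have $|x-p|\le Ch(1+|t(x)|)$, and $|(x-p)/h-z|\ge|t(x)|-C$ on the support of $F$. So $e^{2|t(x)|}F$ is bounded in Schwartz space, as is the corresponding function for $h\nabla\Xi$. Formula (B.1) with $L=0$ gives the bound with $\eta_0(\omega)$. A cell-by-cell comparison gives the bound with $1/N$.

*Part 3.* On the grid cell containing $x$,
$$
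\bar\eta^2\le Ch^{1-d}\int_{|p-x_\partial|\le h/2}\eta_0(\omega(p))^2\,dS(p),
$$
where $\omega(p)$ is the outer normal. Sum over cells with weights $a^de^{-|t|}$. Fubini's theorem gives the bound $Ch\int_{\partial\mathcal M}\eta_0^2\,dS$. Summing only over cells that meet $\partial\mathcal M_\delta$ gives the same bound with $a$ in place of $h$. The Gauss map is a diffeomorphism, so part 1 proves the first claim. A cell-by-cell comparison proves the second.

*Part 4.* Take $p=(1-r)\omega$. By the divergence theorem, the integral in (B.1) is
$$
\frac{k\cdot\omega}{2\pi iN|k|^2}\int_{\omega^\perp}Fe^{2\pi iNk\cdot z}dz-\frac1{2\pi iN|k|^2}\int_{z\cdot\omega<0}k\cdot\nabla F\,e^{2\pi iNk\cdot z}dz .
$$
Applying the same identity once more, and integrating by parts tangentially, shows that the second terms sum to $\mathcal O(e^{-2|t|}\eta_0/N)$.

On $\omega^\perp$ we have $f(t(p+hz))=f(r/h)+\mathcal O(h|z|^2)$. So the first integral is
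$$
f(r/h)\,g_v(t-r/h)\,e^{-2\pi^2vN^2|k\wedge\omega|^2}+\mathcal O(he^{-2|t|}).
$$
Summing over $0<|k|\le L$ completes the proof. ∎

## Appendix C: Proof of Lemma 2.5

By partial summation as in (4.7), the first claim reduces to bounding $\nu_r(\phi^2)$ uniformly for small $r$. We follow Hlawka [12]. Positive curvature and stationary phase give the decay $\mathcal O(|k|^{-(d+1)/2})$ for the Fourier transform of $\phi^21_{\mathcal M_r}$. Up to an error $\mathcal O(y)$ on a bounded set, this function lies between the mollifications at scale $y$ of $\phi^21_{\mathcal M_{r\pm y}}$. Poisson summation gives
$$
\nu_r(\phi^2)=\mathcal O\big(y+a^dy^{-(d-1)/2}\big).
$$
Take $y=a^{2d/(d+1)}$.

On the ball, $\phi^2$ is a finite combination of spherical harmonics near the boundary. Also $h^2+q\ge a^{2(d+1)/(d+2)}$. It therefore suffices to show, for each spherical harmonic $Y$, that
$$
\sum_{0<|z|<R}Y(z/|z|)-\int_{|x|<R}Y(x/|x|)\,dx=o\big(R^{\,d-2+2/(d+2)}\big). \tag{C.1}
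$$
We obtain the stronger bounds $R^{4/3+o(1)}$ for $d=3$ and $R^{d-2+o(1)}$ for $d\ge4$. For constant $Y$ these are classical [11, 16].

Let $Y$ have degree $l\ge1$, and put $b_j=\sum_{|z|^2=j}Y(z/|z|)$. The numbers $j^{l/2}b_j$ are the Fourier coefficients of a cusp form of weight $d/2+l$ [14, Chapter 10]. For a cusp form of weight $k$, the first $x$ coefficients have square sum $\mathcal O(x^k)$ [14, Chapter 5]. Cauchy–Schwarz on dyadic ranges gives $\sum_{j\le x}|b_j|=\mathcal O(x^{d/4+1/2})$.

Smooth the indicator of $R/2\le|x|<R$ radially at a scale $y\in[1/R,1]$. The sphere $|z|^2=j$ contains at most $j^{d/2-1+o(1)}$ lattice points, so this changes the sum by at most $R^{d-1+o(1)}y$.

By the Bochner–Hecke formula, the smoothed weighted function has Fourier transform $Y(k/|k|)\mathcal H(|k|)$, where $\mathcal H$ is a Hankel transform of the radial cutoff, and it has integral zero. Bessel asymptotics and integration by parts give, for $|k|\ge1$,
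$$
\mathcal H(|k|)=\mathcal O\big(R^{(d-1)/2}|k|^{-(d+1)/2}(1+y|k|)^{-2d}\big).
$$
By Poisson summation, the smoothed sum is $\sum_jb_j\mathcal H(\sqrt j)=\mathcal O(R^{(d-1)/2}y^{-1/2})$. Take $y=R^{-2/3}$ if $d=3$ and $y=1/R$ if $d\ge4$, and sum over dyadic shells. This proves (C.1). ∎
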